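# Tusnády's inequality at a fixed level: when is the rounded Gaussian quantile exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix $z$ and ask for which $m$ the $\Phi(z)$-quantile of the Binomial$(m,1/2)$ distribution is obtained by rounding the Gaussian quantile. If $z^2$ is irrational, rounding fails for $(|z-z^3|/12+o(1))\sqrt M$ of the first $M$ sample sizes. It never fails at $z=2$, and it fails infinitely often at every $z>2$. Once Ouimet's correction is added, rounding is exact for all large $m$, except for $z$ in a set of Hausdorff dimension exactly $3/4$. For a biased coin with rational parameter, the Cornish–Fisher formula of the same order fails infinitely often for almost every $z$. For every irrational parameter and every $z\neq0$, we count the failures of the skewness-corrected formula using Ratner's theorem.

## 1. Introduction

Write $\Phi$ and $\phi$ for the standard normal c.d.f. and density, and $F_m$ for the c.d.f. of the Binomial$(m,1/2)$ distribution. For $z\in\mathbb R$, set
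$$X_m(z):=\min\{k\in\mathbb Z:F_m(k)\ge\Phi(z)\},\qquad Y_m(z):=\frac m2+\frac{\sqrt m}{2}z. \tag{1.1}$$
Evaluating both at a standard normal variable $Z$ gives the quantile coupling $(X_m,Y_m)$. The inequality of Tusnády (1977) states that $|X_m-Y_m|\le1+Z^2/8$. It is the basic step in the Komlós–Major–Tusnády approximation of the empirical process.

Bretagnolle and Massart (1989) gave a complete proof, and Massart (2002) replaced $1$ by $3/4$. Carter and Pollard (2004) improved the dependence on $Z$, with unspecified constants. The bounds of Zubkov and Serov (2013) confine $X_m$ to two consecutive integers. Starting from the continuity correction of Cressie (1978), Ouimet (2020) obtained
$$\left|X_m-Y_m-\frac{Z-Z^3}{24\sqrt m}\right|\le\frac12+\frac{2\cdot20^6}{m}\qquad\text{for } m\ge4\cdot10^7,\ |Z|\le\sqrt{\log m}. \tag{1.2}$$

Ouimet illustrates (1.2) by plotting its left-hand side against $m$ for a single outcome of $Z$. That plot suggests a question: **along one such path, how often is the value $1/2$ actually exceeded?** A bound of exactly $1/2$ says that the binomial quantile, which is the critical value of the sign test, is an integer nearest to its approximation. A bound of $1/2+o(1)$ does not say this for any $m$.

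Lattice oscillations of binomial probabilities have been studied through Edgeworth expansions, for instance by Brown, Cai and DasGupta (2002) and Janson (2021). We have not found the present question in the literature. Its answer depends on the arithmetic nature of $z$. We begin with the uncorrected approximation.

**Theorem 1.1 (Failures of rounding).** *For $z>0$, let*
$$N(z,M):=\#\{1\le m\le M:|X_m(z)-Y_m(z)|>1/2\}.$$
*The limit $\nu(z):=\lim_{M\to\infty}N(z,M)/\sqrt M$ exists, and the following hold.*

*(a) If $z^2$ is irrational, then $\nu(z)=|z-z^3|/12$.*

*(b) Let $z^2=p/q$ in lowest terms. Let $\rho$ count the integer pairs $(s,n)$ such that $1\le s\le2p$, $n\neq0$ lies in the closed interval with endpoints $0$ and $p(z^2-1)/6$, and*
$$qs^2+n\equiv p(s+1)\pmod{2p}. \tag{1.3}$$
*Then $N(z,M)=\frac{\rho z}{2p}\sqrt M+O(1)$.*

*(c) For every $m\ge1$,*
$$X_m(2)=\left\lceil\frac{m-1}{2}+\sqrt m\,\right\rceil, \tag{1.4}$$
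*so $N(2,M)=0$ for all $M$. For every $z>2$, we have $\nu(z)>0$.*

*(d) The set $\{z>0:\nu(z)=0\}$ is countably infinite, and its accumulation points are $0$ and $1$.*

For almost every $z$, the correction in (1.2) removes all but finitely many of these failures.

**Theorem 1.2 (Eventual exactness after correction).** *Let $E$ be the set of $z\in\mathbb R$ for which*
$$\left|X_m(z)-Y_m(z)-\frac{z-z^3}{24\sqrt m}\right|\le\frac12 \tag{1.5}$$
*fails for infinitely many $m$. Then $E$ has Hausdorff dimension $3/4$ and infinite $3/4$-dimensional Hausdorff measure. It contains a dense $G_\delta$ set, and it contains $\sqrt7$.*

**Remark 1.3.** Since $E$ is a Lebesgue null set, the last term of (1.2) can almost surely be deleted from some random index on. Unlike (1.2), this conclusion comes with no explicit threshold, and none exists uniformly in $z$ on any interval. By Theorem 1.1, the uncorrected formula fails either finitely often or at the rate $\sqrt M$. The two-sigma rule is the largest value of $z$ for which the first alternative holds.

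## 2. Our approach

We work with a general parameter $x\in(0,1)$. Put $\sigma^2:=x(1-x)$, let $F_m$ be the Binomial$(m,x)$ c.d.f., and define $X_m(z)$ as in (1.1). The continuity-corrected Cornish–Fisher approximation with $r$ correction terms is
$$W_{m,r}(z):=mx+\sigma z\sqrt m+\sum_{j=0}^{r-1}\frac{A_j(z)}{m^{j/2}}. \tag{2.1}$$
The $A_j$ are polynomials depending on $x$, whose construction is recalled in the proof of Lemma 3.1. The first ones are
$$\begin{gathered}A_0(z)=\frac{1-2x}{6}(z^2-1),\qquad A_1(z)=-\frac{(1+2\sigma^2)z^3+(2-14\sigma^2)z}{72\sigma},\\ A_2(z)=\frac{(1-2x)(2+\sigma^2)}{540\sigma^2}z^4+\text{terms of lower degree}.\end{gathered} \tag{2.2}$$
For $x=1/2$,
$$A_0=A_2=0,\qquad A_1(z)=\frac{z-z^3}{24},\qquad A_3(z)=\frac{181z-12z^3-13z^5}{2880}. \tag{2.3}$$

We say that $W_{m,r}$ *fails at* $z$ if $|X_m(z)-W_{m,r}(z)|>1/2$. Let $N_r(z,M)$ be the number of failures with $m\le M$, and let $E_r$ be the set of $z$ with infinitely many failures. We write $\mathcal H^d$ for Hausdorff measure.

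**Theorem 2.1 (General coins).** *Let $x\in(0,1)$.*

*(a) If $z\ne0$, and $x$ and $z^2$ are not both rational, then $N_1(z,M)=2|A_1(z)|\sqrt M+o(\sqrt M)$.*

*(b) For $r\ge2$, we have $\dim_H E_r\le3/(r+1)$. If $A_r\not\equiv0$, then $E_r$ contains a dense $G_\delta$ set.*

*(c) Let $x$ be rational and $A_r\not\equiv0$. If $r=2$, then $E_r$ has full Lebesgue measure. If $r\ge3$, then $\mathcal H^{3/(r+1)}(E_r)=\infty$.*

The approximation $W_{m,2}$ has the same order as the corrections of Cressie and Ouimet. By (2.2) and (2.3), $A_2\equiv0$ exactly when $x=1/2$, and in that case $E_2=E_3$. This singles out the fair coin.

**Corollary 2.2.** *Let $x$ be rational. Almost surely, $W_{m,2}$ fails at $Z$ finitely often if $x=1/2$, and infinitely often if $x\ne1/2$.*

The first step of the proof is to observe that a failure occurs when a half-integer falls in a short window next to $W_{m,r}(z)$. For $r=1$, these windows sweep out a thin region along a parabola in the $(m,k)$-plane. Its area is of order $\sqrt M$, which is also the order of the classical van der Corput error term for counting lattice points under the parabola. The next result shows that the area nevertheless gives the right count, outside the rational case.

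**Theorem 2.3 (Lattice points along a parabola).** *Let $\mu,\beta,\gamma\in\mathbb R$ with $\beta\ne0$, and suppose that $\mu,\beta^2,\gamma$ are not all rational. For every bounded interval $I$,*
$$\#\left\{(m,k)\in\mathbb Z^2:1\le m\le M,\ \sqrt m\,(k-\mu m-\gamma-\beta\sqrt m)\in I\right\}=2|I|\sqrt M+o(\sqrt M).$$

No Diophantine condition is imposed on $\mu$. For irrational $\mu$, we use the unipotent affine flow that preserves the parabola. Elkies and McMullen (2004) used this flow, with Ratner's theory, to study $\sqrt n$ modulo $1$. Smith (2025) applied Ratner's theorems to bound from below the number of primitive lattice points in thickened parabolas. Our scheme of equidistribution followed by an estimate in the cusp is that of Dani and Margulis (1993) and Eskin, Margulis and Mozes (1998). The cusp estimate needed here is proved by a direct count.

The second step concerns Theorem 2.1(c). For rational $x$, failures correspond to small values of $\|\xi s^2\alpha+\xi'/\alpha+\theta_s\|$, where $\alpha=z^{-2}$ and $\|\cdot\|$ is the distance to $\mathbb Z$. The curvature of $1/\alpha$ gives a second moment bound with no logarithmic loss (Lemma 3.2). The mass transference principle of Beresnevich and Velani (2006) then gives the Hausdorff measure.

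The last step is the identity (1.4), which needs an expansion with a small explicit error (Lemma 3.3).

**Remark 2.4.** We do not know whether Theorem 2.1(c) holds for every irrational $x$, and we obtain no rate of convergence in Theorem 2.1(a).

## 3. Proofs

We write $e(t):=e^{2\pi it}$, and $f\ll g$ means $f=O(g)$. A half-integer is a point of $\mathbb Z+\frac12$. The first lemma puts the classical expansion in the form we need.

**Lemma 3.1 (Rounding criterion).** *Fix $x$ and $r\ge1$. There are real numbers*
$$T_m(z)=W_{m,r}(z)+O(m^{-r/2}),$$
*uniformly for $z$ in compact sets, with the following property. For any real $W$, we have $|X_m(z)-W|>1/2$ if and only if a half-integer lies strictly between $W$ and $T_m(z)$. Moreover, (2.2) and (2.3) hold.*

*Proof.* Let $\kappa_j$ be the Bernoulli$(x)$ cumulants and $B_j$ the Bernoulli numbers, and put $K_j:=m\kappa_j-B_j/j$ for $j\ge2$. We use Theorem IV.4 of Esseen (1945), in the form given by Kolassa and McCullagh (1990). It states that, uniformly in $k\in\mathbb Z$, $F_m(k)$ differs by $O(m^{-(r+1)/2})$ from the value at $k+\frac12$ of the Edgeworth series with $r$ correction terms, mean $mx$ and cumulants $K_j$.

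The Cornish–Fisher inverse of this series is $mx+\sqrt{K_2}\,w$. With $\lambda_j:=K_j/K_2^{j/2}$, it is given by (Abramowitz and Stegun, 1964, 26.2.49–51)
$$\begin{aligned}w=z&+\lambda_3\frac{z^2-1}{6}+\left[\lambda_4\frac{z^3-3z}{24}-\lambda_3^2\frac{2z^3-5z}{36}\right]\\&+\left[\lambda_5\frac{z^4-6z^2+3}{120}-\lambda_3\lambda_4\frac{z^4-5z^2+2}{24}+\lambda_3^3\frac{12z^4-53z^2+17}{324}\right]+\cdots.\end{aligned}$$
Expanding $mx+\sqrt{K_2}\,w$ in powers of $m^{-1/2}$ defines the $A_j$. The values
$$K_2=m\sigma^2-\tfrac1{12},\quad\kappa_3=\sigma^2(1-2x),\quad\kappa_4=\sigma^2(1-6\sigma^2),\quad\kappa_5=\kappa_3(1-12\sigma^2)$$
give (2.2).

For $x=1/2$, the odd $\lambda_j$ vanish and the next bracket is
$$\lambda_6\frac{z^5-10z^3+15z}{720}-\lambda_4^2\frac{3z^5-24z^3+29z}{384}.$$
With $\bar m:=m-\frac13$, we have $K_2=\bar m/4$, $\lambda_4=-2/\bar m-8/(15\bar m^2)$ and $\lambda_6=16/\bar m^2+O(m^{-3})$. Hence
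$$w=z-\frac{z^3-3z}{12\bar m}+\frac{141z+8z^3-13z^5}{1440\,\bar m^2}+O(m^{-3}).$$
Multiplying by $\sqrt{\bar m}/2$ gives (2.3).

For general $x$, the Edgeworth series equals $\Phi(z)+O(m^{-(r+1)/2})$ at $W_{m,r}(z)$. Within a bounded distance of that point, its derivative is positive and of order $m^{-1/2}$. Since $F_m$ is monotone, $F_m(k)-\Phi(z)$ therefore has the sign of $k+\frac12-W_{m,r}(z)$ once the modulus of the latter exceeds $Cm^{-r/2}$. It follows that
$$|X_m(z)-W_{m,r}(z)|\le\tfrac12+Cm^{-r/2}.$$
We can thus choose $T_m(z)$ within $(C+1)m^{-r/2}$ of $W_{m,r}(z)$ so that $|X_m(z)-T_m(z)|<\frac12$. Any such choice has the stated property. ∎

*Proof of Theorem 2.3.* Changing signs if necessary, assume $\beta>0$. Put $u:=k-\mu m-\gamma$. It suffices to prove that, for every bounded interval $J$,
$$\#\{(m,k)\in\mathbb Z^2:0<u\le U,\ m-u^2/\beta^2\in J\}=|J|U+o(U). \tag{3.1}$$
Indeed, all but finitely many of the pairs in either count satisfy $u=\beta\sqrt m+O(m^{-1/2})$ and
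$$m-u^2/\beta^2=-(2/\beta)\sqrt m\,(u-\beta\sqrt m)+O(1/m).$$
The theorem follows by taking $U=\beta\sqrt M\pm1$, and $J$ slightly larger or smaller than $-(2/\beta)I$.

**Rational $\mu$.** Let $\mu=p/q$ in lowest terms, and choose $p'$ with $pp'\equiv-1\pmod q$. The pairs $(m,k)$ correspond bijectively to the pairs $(j,i)\in\mathbb Z^2$ through $j=qk-pm$ and $m=p'j+qi$. Then $u=j/q-\gamma$, and the second condition in (3.1) becomes
$$i+\frac1q\left(p'j-\frac{(j/q-\gamma)^2}{\beta^2}\right)\in\frac1qJ.$$
This polynomial in $j$ has an irrational nonconstant coefficient. By Weyl's theorem, the count is $qU\cdot|J|/q+o(U)$.

**Irrational $\mu$: equidistribution.** Let $c:=(2/\beta^2)^{1/3}$. The points $(cu,m/c)$ form a translate $\Lambda$ of a lattice $\Lambda_0$ of covolume one, and $\Lambda_0$ has no nonzero vertical vector. Rename the coordinates of the plane $(u,v)$, and set $P(u,v):=v-u^2/2$. After rescaling $U$ and $J$, (3.1) reads
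$$n(U):=\#\{(u,v)\in\Lambda:0<u\le U,\ P(u,v)\in J\}=|J|U+o(U).$$

Let $G:=\mathrm{SL}_2(\mathbb R)\ltimes\mathbb R^2$. Let $\mathcal X:=G/(\mathrm{SL}_2(\mathbb Z)\ltimes\mathbb Z^2)$ be the space of translates of lattices of covolume one, with its invariant probability measure. The maps
$$g_t(u,v):=(u-t,\ v-tu+t^2/2)$$
preserve $P$ and form a unipotent one-parameter subgroup of $G$. Their linear parts are $L_t(a,b)=(a,b-ta)$.

By Ratner (1991), the closure of $\{g_t\Lambda\}$ is the orbit of a closed connected subgroup $H$ containing $\{g_t\}$. Moreover, the averages over $0\le t\le U$ converge weakly to the $H$-invariant probability measure on $H\Lambda$. We claim that $H=G$.

Since $\Lambda_0$ has no vertical vector, the horocycle $\{L_t\Lambda_0\}$ is not periodic. It is therefore dense in $\mathrm{SL}_2(\mathbb R)/\mathrm{SL}_2(\mathbb Z)$ (Hedlund, 1936). The projection of $\mathcal X$ to this space is proper, so it maps $H\Lambda$ onto the whole space. The linear parts of $H$ thus form a $\sigma$-compact subgroup of countable index. By Baire's theorem this subgroup is open, so it is $\mathrm{SL}_2(\mathbb R)$.

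The translations in $H$ then form an $\mathrm{SL}_2(\mathbb R)$-invariant subgroup, which is $\{0\}$ or $\mathbb R^2$. In the first case, the element of $H$ with linear part $-\mathrm{Id}$ is central. Its unique fixed point in the plane is then fixed by all of $H$. But $g_1$ has no fixed point. Hence $H=G$.

Let $D:=\{0<u\le1,\ P\in J\}$, and put $f(\Lambda'):=\#(\Lambda'\cap D)$ for $\Lambda'\in\mathcal X$. Averaging over the translates of each lattice shows that $\int_{\mathcal X}f=|J|$. It also shows that almost no $\Lambda'$ meets $\partial D$, so $f$ is continuous almost everywhere. Thus, for each $K$,
$$\frac1U\int_0^U\min\{f(g_t\Lambda),K\}\,dt\longrightarrow\int_{\mathcal X}\min\{f,K\}. \tag{3.2}$$
A point with $P\in J$ spends one unit of time in $D$, so
$$n(U)-n(1)\le\int_0^Uf(g_t\Lambda)\,dt\le n(U+1).$$
It remains to remove the truncation in (3.2).

**Irrational $\mu$: the cusp.** Let $\ell(t)$ be the length of a shortest nonzero vector of $L_t\Lambda_0$. Fix $\eta$ with $0<2\eta<\min\{1,\ell(0)\}$. When $\ell(t)\ge\eta$, the value $f(g_t\Lambda)$ is bounded in terms of $\eta$ and $J$. It is therefore enough to show that
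$$\limsup_{U\to\infty}\frac1U\int_0^Uf(g_t\Lambda)\mathbf 1_{\{\ell(t)<\eta\}}\,dt\ll\eta, \tag{3.3}$$
with a constant depending only on $J$.

For a primitive vector $w=(a,b)\in\Lambda_0$ with $0<a<\eta$, put $t_w:=b/a$. Then $|L_tw|=a\sqrt{1+(t-t_w)^2}$. Define
$$I_w:=\{t:|L_tw|<\eta\},\qquad I_w':=\{t:|L_tw|<2\eta\}.$$
Both intervals are centered at $t_w$, and
$$|I_w|\le2\eta/a\le|I'_w|,\qquad 2|I_w|\le|I'_w|.$$
The $I_w$ cover $\{\ell<\eta\}$. The $I_w'$ are disjoint, because a lattice of covolume one cannot have two independent vectors shorter than $1$. No $I'_w$ contains $0$.

Consequently, if $I_w$ meets $[0,U]$, then $0<t_w\le2U$ and $I_w'\subset[0,4U]$. By Siegel's mean value formula, the lattices with a nonzero vector of length at most $2\eta$ have measure $O(\eta^2)$. They form a closed set, so equidistribution gives, for large $U$,
$$\sum_{w:\,I_w\cap[0,U]\ne\emptyset}\frac1a\le\frac1{2\eta}\,\big|\{t\in[0,4U]:\ell(t)\le2\eta\}\big|\ll\eta U. \tag{3.4}$$

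Choose $C\ge1$ with $J\subset[-C,C]$. Since $\eta/a+1\le1/a$, the integral $\int_{I_w}f(g_t\Lambda)\,dt$ is at most the number of points of $g_{t_w}\Lambda$ in the region $\{|u|\le1/a,\ |P|\le C\}$. Now $L_{t_w}w=(a,0)$. So $g_{t_w}\Lambda$ lies on horizontal lines $1/a$ apart, with spacing $a$ on each line. Only $O(1/a)$ of these lines meet the region.

Of these, $O(1)$ have height $v\le2C$, and each contributes $O(1/a)$ points. A line of height $v>2C$ meets the region in at most two segments, each of length $O(v^{-1/2})$. Therefore
$$\int_{I_w}f(g_t\Lambda)\,dt\ll\frac1a+\sum_{0\le j\ll1/a}\left(1+\frac1{a\sqrt{2C+j/a}}\right)\ll\frac1a.$$
Together with (3.4), this proves (3.3). ∎

Next comes the metric estimate behind Theorem 2.1(c).

**Lemma 3.2 (Squares with a curved shift).** *Let $\mathcal S$ be an infinite arithmetic progression of positive integers. Let $\xi,\xi'$ be nonzero reals, let $\theta_s$ be arbitrary reals, and set $f_s(\alpha):=\xi s^2\alpha+\xi'/\alpha+\theta_s$. For almost every $\alpha>0$,*
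$$\liminf_{s\to\infty,\ s\in\mathcal S}s\|f_s(\alpha)\|<\infty.$$

*Proof.* Fix $K\ge1$ and a smooth function $\omega\ge0$ with compact support in $(0,\infty)$. For large $S$, put $H:=\lfloor S/K\rfloor$ and $\delta:=1/(H+1)$. Below, $s,s'$ range over $\mathcal S\cap(S,2S]$, and $h,h'$ over $\{1,\dots,H\}$.

Selberg's construction (Montgomery, 1994, Chapter 1) gives a real trigonometric polynomial $\psi$ of degree at most $H$ such that
$$\psi(t)\le\mathbf 1_{\{\|t\|\le\delta\}},\qquad\hat\psi(0)=\delta,\qquad|\hat\psi(h)|\le3\delta.$$
Let $\Omega_S$ be the set of $\alpha$ such that $\|f_s(\alpha)\|>\delta$ for every $s$. On $\Omega_S$ we have $\sum_s\psi(f_s(\alpha))\le0$, and hence
$$\Big|\sum_{s,h}\delta^{-1}\hat\psi(h)\,e(hf_s(\alpha))\Big|\gg S.$$
Squaring and integrating gives
$$S^2\int_{\Omega_S}\omega\ll\sum_{h,h',s,s'}|\mathcal I|,\qquad\mathcal I:=\int\omega(\alpha)\,e\Big(\xi n\alpha+\frac{\xi'(h-h')}{\alpha}\Big)d\alpha, \tag{3.5}$$
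where $n:=hs^2-h's'^2$.

Set $\varepsilon:=1/100$ and $L:=S^{1/10}$. Call a quadruple *resonant* if $|n|\le S^\varepsilon(h+h')$. We split the sum in (3.5) into four parts.

*Nonresonant quadruples.* The phase divided by $n$ is $\xi\alpha+O(S^{-\varepsilon})$, in every $C^j$ norm on the support of $\omega$. Also $|n|>S^\varepsilon$. Repeated integration by parts gives $\mathcal I\ll S^{-4}$, so the total is $O(1)$.

*Resonant quadruples with $h=h'$.* Here $|s^2-s'^2|\le2S^\varepsilon$, so $s=s'$. The total is $O(HS)=O(S^2/K)$.

*Resonant quadruples with $0<|h-h'|\le L$.* The identity $h(s^2-s'^2)=n-(h-h')s'^2$ gives $|s-s'|\ll LS/h$. There are thus $O(L^2S\log S)$ choices of $(h,h',s-s')$. For each choice, $n$ is a quadratic polynomial in $s$ whose leading coefficient is a nonzero integer. So $|n|\le2S^{1+\varepsilon}$ holds for $O(S^{(1+\varepsilon)/2})$ values of $s$. The total is $o(S^2)$.

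*Resonant quadruples with $|h-h'|>L$.* The second derivative of the phase has modulus $\gg L$, so van der Corput's lemma gives $\mathcal I\ll L^{-1/2}$. We count these quadruples by the spacing argument of Fouvry and Iwaniec (1989). For large $S$, resonance forces $h\le5h'$, and then
$$|h/h'-(s'/s)^2|\le6S^{\varepsilon-2}.$$
Fix $l=\gcd(h,h')$ and $d=\gcd(s,s')$. Each of the two pairs is then determined by its ratio. Distinct values of $h/h'$ differ by at least $(2S)^{-2}$, and so do distinct values of $(s'/s)^2$. Either pair therefore determines the other up to $O(S^\varepsilon)$ choices. This leaves
$$\ll S^\varepsilon\min\{S/l,S/d\}^2\le S^{2+\varepsilon}/(ld)$$
quadruples. Summing over $l$ and $d$, the total is $O(L^{-1/2}S^{2+\varepsilon}\log^2S)=o(S^2)$.

We conclude that $\limsup_S\int_{\Omega_S}\omega\ll1/K$, with a constant independent of $K$. If $\liminf s\|f_s(\alpha)\|>2K$, then $\alpha\in\Omega_S$ for all large $S$. By Fatou's lemma, the integral of $\omega$ over such $\alpha$ is $O(1/K)$. Let $K\to\infty$. ∎

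*Proof of Theorem 2.1.* (a) Apply Lemma 3.1 with $r=2$. It shows that $W_{m,1}$ fails at $z$ exactly when, for some $k$, the number $\sqrt m\,(k+\frac12-W_{m,1}(z))$ lies strictly between $0$ and $A_1(z)+O(m^{-1/2})$. For large $m$, there is at most one such $k$. Now apply Theorem 2.3 with
$$\mu=x,\qquad\beta=\sigma z,\qquad\gamma=A_0(z)-\tfrac12,$$
and with intervals slightly larger and smaller than the one between $0$ and $A_1(z)$.

(b) Fix a compact interval $\mathcal K$. On a neighborhood of $\mathcal K$, we have $W_{m,r}'=\sigma\sqrt m+O(1)$. Lemma 3.1, with $r+1$ in place of $r$, gives
$$T_m(z)-W_{m,r}(z)=A_r(z)m^{-r/2}+O(m^{-(r+1)/2}). \tag{3.6}$$
At a failure, $W_{m,r}(z)$ is thus within $O(m^{-r/2})$ of a half-integer. So the points of $\mathcal K$ at which $W_{m,r}$ fails are covered by $O(\sqrt m)$ intervals of length $O(m^{-(r+1)/2})$. The series $\sum_m m^{1/2-d(r+1)/2}$ converges for $d>3/(r+1)$, which proves the dimension bound.

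Suppose now that $A_r$ has no zero in $\mathcal K$. Call $\zeta\in\mathcal K$ an *$m$-node* if $W_{m,r}(\zeta)$ is a half-integer. Let $B_{m,\zeta}$ be the open interval of length $cm^{-(r+1)/2}$ adjacent to $\zeta$, on the left if $A_r>0$ and on the right if $A_r<0$. For small $c>0$ and large $m$, (3.6) shows that $W_{m,r}$ fails throughout $B_{m,\zeta}$. Hence
$$\limsup B_{m,\zeta}\subset E_r.$$
The $m$-nodes are $O(m^{-1/2})$-dense in $\mathcal K$, so $\mathcal K\setminus E_r$ is meager. If $A_r\not\equiv0$, countably many such intervals $\mathcal K$ cover all but finitely many points of $\mathbb R$. This proves (b).

(c) Let $x=p/q$. We first show that
$$\liminf_{m\to\infty}m\,\|W_{m,2}(z)-\tfrac12\|<\infty\quad\text{for almost every }z. \tag{3.7}$$
Replacing $(x,z)$ by $(1-x,-z)$ turns $W_{m,2}$ into $m-W_{m,2}$, so we may take $z>0$. Put $\alpha:=z^{-2}$ and $a:=(1-2x)/6$. For positive $u\in\mathbb Z+\frac12+a$, (2.2) gives
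$$R(u):=\frac{(u-az^2)^2-2\sigma zA_1(z)}{\sigma^2z^2}=\frac{u^2}{\sigma^2}\alpha+\frac{1-\sigma^2}{18\sigma^2}\cdot\frac1\alpha+\frac{1-7\sigma^2-36au}{18\sigma^2}.$$
The numbers $s=6qu$ form an arithmetic progression of integers, so Lemma 3.2 applies to $R(u)/q$. For almost every $z$, it gives infinitely many $u$, and multiples $m$ of $q$, with $m=R(u)+O(1/u)$. For these, $u$ is of order $\sqrt m$, and
$$(u-az^2)^2=\sigma^2z^2m+2\sigma zA_1(z)+O(m^{-1/2}).$$
Taking square roots yields $u-az^2=\sigma z\sqrt m+A_1(z)/\sqrt m+O(1/m)$. Equivalently,
$$W_{m,2}(z)=mx+u-a+O(1/m).$$
Since $mx+u-a$ is a half-integer, (3.7) follows.

Take $\mathcal K$ as in the second part of (b). We have $W_{m,r}-W_{m,2}=O(1/m)$. By (3.7), for almost every $z\in\mathcal K$ there is an integer $K$ such that $z$ lies within $Km^{-3/2}$ of an $m$-node for infinitely many $m$.

Let $d:=3/(r+1)$. For an interval $B$ of radius $t$, let $B^d$ be the concentric interval of radius $t^d$. The length of $B^d_{m,\zeta}$ is of order $m^{-3/2}$. For large $K$, this interval lies within $Km^{-3/2}$ of $\zeta$.

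A lemma of Cassels (1950) states the following. If the lengths of intervals $I_i$ tend to $0$, and $U_i\subset I_i$ are intervals with $\inf_i|U_i|/|I_i|>0$, then $\limsup I_i\setminus\limsup U_i$ is null. Applying it for each large $K$ shows that $\limsup B^d_{m,\zeta}$ has full measure in $\mathcal K$. When $r=2$ we have $d=1$, and the claim follows.

For $r\ge3$, we use the mass transference principle of Beresnevich and Velani (2006). It states that if $0<d<1$, $|B_i|\to0$, and $\limsup B_i^d$ has full Lebesgue measure in an interval, then $\mathcal H^d(\limsup B_i)=\infty$. This gives $\mathcal H^d(E_r)=\infty$. ∎

From now on, $x=1/2$. To each integer $k$ we attach $s:=2k+1-m$, which runs over the integers with $s\equiv m+1\pmod2$.

**Lemma 3.3 (Explicit expansion).** *Let $m\ge10$ and $s>0$. Put $\bar m:=m-\frac13$, $b:=\frac m{12}-\frac1{180}$ and $y:=s/\sqrt{\bar m}$. Then*
$$\left|F_m(k)-\Phi(y)-\frac b{\bar m^2}(y^3-3y)\phi(y)\right|<\frac{0.145}{\bar m^2}\le\frac{0.015}{\bar m}.$$

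*Proof.* For $j\equiv m\pmod 2$, Fourier inversion gives
$$\mathbb P(2X_m-m=j)=\frac2\pi\int_0^{\pi/2}\cos^m\theta\cos(j\theta)\,d\theta.$$
Summing over $|j|<s$ and using symmetry, we get
$$F_m(k)-\frac12=\frac1\pi\int_0^\infty h(\theta)\frac{\sin s\theta}{\theta}\,d\theta,\qquad h(\theta):=\frac{\theta\cos^m\theta}{\sin\theta}\mathbf 1_{\{\theta<\pi/2\}}. \tag{3.8}$$
On $[0,\pi/2)$ we have the standard series
$$-\log\cos\theta=\sum_{j\ge1}a_j\theta^{2j},\qquad\log\frac\theta{\sin\theta}=\sum_{j\ge1}\frac{a_j\theta^{2j}}{4^j-1}.$$
Here all $a_j>0$, $a_1=\frac12$, $a_2=\frac1{12}$, and $\sum_{j\ge3}a_j=-\log\cos1-\frac7{12}<\frac1{30}$.

Thus $h(\theta)=\exp(-\bar m\theta^2/2-\Delta(\theta))$, where $\Delta\ge b\theta^4$ on $[0,\pi/2)$ and $\Delta\le b\theta^4+m\theta^6/30$ on $[0,1]$. It follows that, for all $\theta\ge0$,
$$1-b\theta^4-\frac{m\theta^6}{30}\le h(\theta)e^{\bar m\theta^2/2}\le1-b\theta^4+\frac{b^2\theta^8}2.$$
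Here we used that the left side is negative for $\theta\ge1$ and that the right side is always positive.

Replacing $h$ by $e^{-\bar m\theta^2/2}(1-b\theta^4)$ therefore changes (3.8) by at most
$$\frac1\pi\int_0^\infty e^{-\bar m\theta^2/2}\left(\frac{m\theta^5}{30}+\frac{b^2\theta^7}2\right)d\theta\le\frac1\pi\left(\frac{4m}{15\bar m^3}+\frac{m^2}{6\bar m^4}\right)<\frac{0.145}{\bar m^2},$$
since $m/\bar m\le30/29$. The main term is computed from the identity
$$\frac1\pi\int_0^\infty e^{-\bar m\theta^2/2}\frac{\sin s\theta}\theta\,d\theta=\Phi(y)-\frac12$$
and its fourth derivative in $s$. ∎

*Proof of Theorem 1.1.* (a) This is Theorem 2.1(a), because $W_{m,1}=Y_m$ when $x=1/2$.

(b) The function $d_m(t):=m-(2t-m)^2/z^2$ is decreasing for $t>m/2$. Put $c:=(z^2-1)/6$, and take $T_m$ from Lemma 3.1 with $r=4$. By (2.3),
$$d_m(Y_m(z))=0,\qquad d_m(T_m(z))=c+\frac{4z^4+11z^2-93}{360\,m}+O(m^{-3/2}). \tag{3.9}$$
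Also $d_m(k+\frac12)=n/p$, where $n:=pm-qs^2$ is an integer. For large $m$, a failure therefore occurs exactly when some $s>0$ with $s\equiv m+1\pmod 2$ puts $n/p$ strictly between the two values in (3.9).

For large $m$, this condition holds if $n$ lies strictly between $0$ and $pc$. It does not hold if $n=0$ or if $n$ lies outside the closed interval. The remaining case is $n=pc\neq0$. Since $pc=p(p-q)/(6q)$ is then an integer, we must have $q=1$ and $p\ge3$. If $p=3$, then $3m-s^2=1$, which is impossible modulo $3$. If $p\ge4$, then $c$ and the coefficient of $1/m$ in (3.9) are both positive, so the condition holds.

Thus large failures correspond bijectively to the pairs $(s,n)$ such that $s$ is large, $n$ is in the stated range, and $m=(qs^2+n)/p$ is an integer congruent to $s+1$ modulo $2$. The last requirement is (1.3), which has period $2p$ in $s$. Finally, $m\le M$ means $s\le z\sqrt M+O(1)$. This proves (b), and together with (a) it shows that $\nu(z)$ exists.

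(c) If $s\le0$, then $F_m(k)\le\frac12$. To prove (1.4), it therefore suffices to show, for $s>0$, that $F_m(k)>\Phi(2)$ when $s^2\ge4m$ and $F_m(k)<\Phi(2)$ when $s^2<4m$. First let $m\ge10$, and use the notation of Lemma 3.3.

Suppose $s^2\ge4m$. Then $y\ge2\sqrt{1+1/(3\bar m)}\ge2+0.33/\bar m$, and $y^3-3y>0$. Since $\phi(2.04)>0.049$, the lemma gives
$$F_m(k)-\Phi(2)>\frac{0.33\,\phi(2.04)-0.015}{\bar m}>0.$$

Suppose $s^2<4m$. If $s$ is even, then $4m-s^2$ is a multiple of $4$. If $s$ is odd, then $m$ is even and $4m-s^2\equiv7\pmod8$. In both cases $s^2\le4m-4$, so $y\le2-2/(3\bar m)$.

The function $(y^3-3y)\phi(y)$ is nonpositive on $[0,\sqrt3]$ and increasing on $[\sqrt3,2]$, so it is at most $2\phi(2)$ on $[0,2]$. Since $b/\bar m<0.09$ and $\phi(2)>0.053$,
$$F_m(k)-\Phi(2)<\frac{(-\frac23+0.18)\,\phi(2)+0.015}{\bar m}<0.$$

For $m\le9$, let $k$ be the right-hand side of (1.4). In each column below, $1-\Phi(2)=0.02275\ldots$ lies strictly between the last two entries. This completes the proof of (1.4).

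| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $k$ | 1 | 2 | 3 | 4 | 5 | 5 | 6 | 7 | 7 |
| $1-F_m(k)$ | 0 | 0 | 0 | 0 | 0 | 1/64 | 1/128 | 1/256 | 10/512 |
| $1-F_m(k-1)$ | 1/2 | 1/4 | 1/8 | 1/16 | 1/32 | 7/64 | 8/128 | 9/256 | 46/512 |

Now let $z>2$. If $z^2$ is irrational, then $\nu(z)>0$ by (a). Otherwise, the pair $(s,n)=(2,p-4q)$ satisfies (1.3). It also satisfies
$$0<\frac np=1-\frac4{z^2}<\frac{z^2-1}6,$$
because $z^4-7z^2+24>0$. Hence $\rho\ge1$.

(d) By (a) and (c), the zero set of $\nu$ is countable and bounded. By (b), it contains every $z$ with $z^2=p/q$ and $p|z^2-1|<6$. The values $z^2=1/q$ and $z^2=p/(p+1)$ show that $0$ and $1$ are accumulation points.

Suppose that distinct zeros $\sqrt{p/q}$ converge to a point other than $0$ and $1$. Then $p\to\infty$, and $c=(z^2-1)/6$ has a nonzero limit. For each fixed integer $h\ne0$, the standard bound for quadratic Gauss sums gives
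$$\left|\frac1{2p}\sum_{s=1}^{2p}e\left(h\,\frac{p(s+1)-qs^2}{2p}\right)\right|\le\sqrt{\frac{\gcd(hq,2p)}{p}}\le\sqrt{\frac{2|h|}p}\longrightarrow0.$$
By Weyl's criterion, the points $(p(s+1)-qs^2)/(2p)$ become equidistributed modulo $1$. Eventually one of them lies strictly between $0$ and $c/2$ modulo $1$. This gives $\rho\ge1$, a contradiction. ∎

*Proof of Theorem 1.2.* By (2.3), the approximation in (1.5) is $W_{m,3}$, and $A_3\not\equiv0$. So $E=E_3$, and Theorem 2.1(b) and (c) give every assertion except the last.

Let $z=\sqrt7$. For $t\ge1$, take $m=7t^2+1$ and $s=7t$, which have opposite parities. Direct substitution and (3.9) give
$$d_m(W_{m,3}(z))=1-\frac1{4m},\qquad d_m(k+\tfrac12)=1,\qquad d_m(T_m(z))=1+\frac1{2m}+O(m^{-3/2}).$$
For large $t$, the half-integer $k+\frac12$ therefore lies strictly between $W_{m,3}(z)$ and $T_m(z)$. By Lemma 3.1, $\sqrt7\in E$. ∎

## Data Availability Statement

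This work uses no data.

## References

- Abramowitz, M., & Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.
- Beresnevich, V., & Velani, S. (2006). A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures. *Ann. of Math.* 164, 971–992.
- Bretagnolle, J., & Massart, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.* 17, 239–256.
- Brown, L. D., Cai, T. T., & DasGupta, A. (2002). Confidence intervals for a binomial proportion and asymptotic expansions. *Ann. Statist.* 30, 160–201.
- Carter, A., & Pollard, D. (2004). Tusnády's inequality revisited. *Ann. Statist.* 32, 2731–2741.
- Cassels, J. W. S. (1950). Some metrical theorems in Diophantine approximation. I. *Proc. Cambridge Philos. Soc.* 46, 209–218.
- Cressie, N. (1978). A finely tuned continuity correction. *Ann. Inst. Statist. Math.* 30, 435–442.
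- Dani, S. G., & Margulis, G. A. (1993). Limit distributions of orbits of unipotent flows and values of quadratic forms. *Adv. Soviet Math.* 16, 91–137.
- Elkies, N. D., & McMullen, C. T. (2004). Gaps in $\sqrt n$ mod 1 and ergodic theory. *Duke Math. J.* 123, 95–139.
- Eskin, A., Margulis, G., & Mozes, S. (1998). Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture. *Ann. of Math.* 147, 93–141.
- Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Math.* 77, 1–125.
- Fouvry, É., & Iwaniec, H. (1989). Exponential sums with monomials. *J. Number Theory* 33, 311–333.
- Hedlund, G. A. (1936). Fuchsian groups and transitive horocycles. *Duke Math. J.* 2, 530–542.
- Janson, S. (2021). On the probability that a binomial variable is at most its expectation. *Statist. Probab. Lett.* 171, 109020.
- Kolassa, J. E., & McCullagh, P. (1990). Edgeworth series for lattice distributions. *Ann. Statist.* 18, 981–985.
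- Massart, P. (2002). Tusnády's lemma, 24 years later. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 991–1007.
- Montgomery, H. L. (1994). *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.
- Ouimet, F. (2020). An improvement of Tusnády's inequality in the bulk. arXiv:2010.15917.
- Ratner, M. (1991). Raghunathan's topological conjecture and distributions of unipotent flows. *Duke Math. J.* 63, 235–280.
- Smith, A. (2025). Lattice points in thickened parabolas and rational points near hypersurfaces. arXiv:2512.00202.
- Tusnády, G. (1977). *A Study of Statistical Hypotheses*. Thesis, Hungarian Academy of Sciences.
- Zubkov, A. M., & Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57, 539–544.
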